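# ONE BIT PER LAYER: CHOOSING BETWEEN TWO LOGMOID UNITS CAN REPLACE TRAINING THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Logmoid Activation Unit (LAU), $f(t)=t\ln(1+\alpha\,\mathrm{sigmoid}(\beta t))$, gives each layer of a network two trainable parameters. We prove that these parameters can replace all the weights, even when they are cut down to one bit per layer. Take a plain network with frozen random orthogonal weights and no biases, together with a fixed affine input encoding and a fixed output scale. Set $\beta=1$ and let each layer use either $\alpha=1$ or $\alpha=5$. For any normalized ReLU network of width $m$ and depth $L$, with high probability some choice of these bits approximates it uniformly within $\varepsilon$. The frozen network needs width $O(m\log m)$ and depth $m^2L\,\mathrm{polylog}(mL/\varepsilon)$. For small $\varepsilon$, depth $\Omega(m^2L\log(1/\varepsilon))$ is necessary, so the depth is optimal up to the polylogarithmic factor. A randomized feedback rule finds the bits in polynomially many operations.

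## 1 INTRODUCTION

A learnable activation function adds very few parameters to a network. PReLU (He et al., 2015) learns a slope, PAU (Molina et al., 2019) learns a rational function, and LAU (Anonymous, n.d.) learns the two parameters of

$$f(t;\alpha,\beta)=t\ln(1+\alpha\sigma(\beta t)),\qquad \sigma(t)=\frac1{1+e^{-t}}.\tag{1}$$

In LAU, one pair $(\alpha,\beta)$ is shared by all neurons of a layer. The reported gains over a fixed Logmoid nevertheless reach several points of accuracy. How much can parameters that are shared by a whole layer actually do?

Approximation theorems in which the weights are free cannot isolate this contribution, since fixed activations are already universal. We therefore freeze every weight at its random initial value. We also allow only two settings of the activation, so that no information can be hidden in the digits of a real parameter.

Little freedom seems to remain. A layer of width $n$ applies a random matrix with about $n^2/2$ degrees of freedom, and we may respond with one bit. The bit cannot address a neuron, skip the layer or make it linear. Both of its values distort the signal in a random way. We show that these bits still suffice, and that they are nearly as efficient as the bits of trained weights.

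Our contributions are the following.

1. A frozen random orthogonal network with one of two Logmoids in each layer approximates any given ReLU network (Theorem 1). In particular, it is a universal approximator at fixed width (Corollary 1).
2. For normalized targets, the number of layers is the number of target weights times a polylogarithmic factor. No scheme with fewer bits can improve on this by more than such a factor (Theorem 2).
3. The proof is constructive. Its main tool is a feedback rule that steers the full $n\times n$ Jacobian using about $n^2$ binary choices (Proposition 2).

Section 2 reviews earlier work. Section 3 defines the network, Section 4 states the results, and Section 5 concludes. The longer proofs are in Appendices A–D.

## 2 RELATED WORKS

### 2.1 LEARNABLE ACTIVATIONS

The LAU paper analyzes quasi-interpolation operators built from the fixed function $f(t;1,1)$ and studies learned parameters experimentally. Jagtap et al. (2019) analyze gradient descent with trainable slopes. Zhang et al. (2024) and Tang & Townsend (2026) compare the network sizes required by different activations. In all of these works the weights are free.

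### 2.2 FROZEN NETWORKS WITH REAL PARAMETERS

Frankle et al. (2021) found that training only the normalization layers of a random network gives nontrivial accuracy. Giannou et al. (2023) proved that such a network can reproduce any ReLU target of width $m$ and depth $L$. They tune a real scale and a real shift for every neuron, and use either width $m^2$ or skip connections. Cuchiero et al. (2020) showed that five real controls suffice to interpolate finite data sets in a continuous-depth residual model.

### 2.3 STRONG LOTTERY TICKETS

Malach et al. (2020) proved that a random network can be pruned to approximate a normalized ReLU target. Pensia et al. (2020) reduced the required overparameterization to a logarithmic factor. Pruning makes a separate binary decision for every weight. Sreenivasan et al. (2021) treat binary weights and, as we do, use a fixed output scale.

### 2.4 BORROWED IDEAS

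Steering a dynamical system by small feedback perturbations follows Ott et al. (1990). Choosing a sign with a probability that is affine in an inner product is a device from online vector balancing (Alweiss et al., 2021). We write a matrix as an average of matrices that are diagonal in random bases, as in classical shadows (Huang et al., 2020). Obtaining squares from the local shape of an activation is standard for narrow networks (Kidger & Lyons, 2020).

Compared with the frozen-network results above, our setting differs in three ways.

1. Each layer has two settings, whatever its width.
2. No individual neuron or weight can be modified.
3. There are no skip connections and no hidden biases, and every hidden layer is nonlinear.

## 3 THE BINARY LOGMOID NETWORK

We use the two ends of the practical range $1\le\alpha\le5$ suggested for LAU:

$$f_-(t)=t\ln(1+\sigma(t)),\qquad f_+(t)=t\ln(1+5\sigma(t)).\tag{2}$$

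Let $W_1,\dots,W_{N+1}$ be independent Haar-distributed orthogonal $n\times n$ matrices. This is the orthogonal initialization of Saxe et al. (2014). For an input $x\in\mathbb R^m$ and a string $s\in\{-,+\}^N$, define

$$h_0=\tau_1e+\tau_2(x,0),\qquad h_\ell=f_{s_\ell}(W_\ell h_{\ell-1}),\qquad \mathcal N_s(x)=\tau_3\,(W_{N+1}h_N)_{1,\dots,m}.\tag{3}$$

Here $e$ has its first $12m$ entries equal to $-1$ and the rest equal to $0$. The positive scales $\tau_1,\tau_2,\tau_3$ are fixed before the weights or the target are seen. Only $s$ is trained.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The symbol $O(a)$ denotes a number, vector or matrix whose norm is at most an absolute constant times $a$. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$. The letter $C$ denotes a large absolute constant that may change between occurrences. Scalar functions act on vectors coordinatewise.

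**Proposition 1** *The functions $f_\pm$ have the following properties.*

(1) *They are smooth, their second derivatives are bounded, and $f_\pm(t)=c_\pm(t+\kappa_\pm t^2+O(|t|^3))$ near $0$.*

(2) $0<c_-<1<c_+$.

(3) $\Delta:=\kappa_--\kappa_+>0$.

(4) *There is $z_*<0$ with $f_-(z_*)<0$, $f_-'(z_*)=0$ and $\kappa_*:=f_-''(z_*)/2>0$.*

*Proof.* The derivatives of $\sigma$ decay exponentially, so $f_\pm''$ is bounded. Taylor expansion gives

$$c_-=\ln\tfrac32\approx0.405,\quad c_+=\ln\tfrac72\approx1.253,\quad \kappa_-=\tfrac1{6c_-}\approx0.411,\quad \kappa_+=\tfrac5{14c_+}\approx0.285.$$

On $(-\infty,0)$ the function $f_-$ is negative and tends to $0$ at both ends. Hence it has a minimum point $z_*$. On this interval,

$$(\ln(-f_-))'=\frac1t+(1-\sigma)\,\frac{\sigma}{(1+\sigma)\ln(1+\sigma)}.$$

Both factors of the last term are positive and decrease in $\sigma$, because $(1+\sigma)\ln(1+\sigma)$ is convex and vanishes at $0$. Thus $(\ln(-f_-))''\le-1/t^2$, which gives $f_-''(z_*)>0$. ∎

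Property (2) lets the bits regulate the size of the signal. Property (3) lets them steer it. Property (4), the dip of Logmoid, supplies multiplication.

## 4 APPROXIMATION WITH ONE BIT PER LAYER

### 4.1 THE CONSTRUCTION

Put $U_\ell=W_\ell\cdots W_1$ and $y_\ell=U_\ell^\top h_\ell$, with $U_0=I$. The *frames* $U_1,U_2,\dots$ are again independent Haar matrices, and

$$y_\ell=U_\ell^\top f_{s_\ell}(U_\ell y_{\ell-1}).\tag{4}$$

Fix a sufficiently small absolute constant $\eta_0$. The constants in $O(\cdot)$ and $\asymp$ will not depend on $\eta_0$, while $C$ may. Let $\zeta>0$ be a precision parameter, smaller than a constant that depends on $\eta_0$. We use the notation and assumptions

$$k=6m,\qquad \lambda=\ln(1/\zeta),\qquad \eta=\eta_0/\lambda,\qquad Ck\ln k\le n\le\zeta^{-1/5}.\tag{5}$$

#### 4.1.1 Steering the Jacobian

Call a point $y$ *parked* if $\zeta^{12}/3\le|y|\le2\zeta^{12}$. At a parked point, a layer (4) is almost multiplication by its slope $c_\pm$. To act on the signal, we raise it to a scale at which the quadratic terms matter, bias those terms, and park it again.

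**Proposition 2** *Let $y$ be parked, let $\zeta^{10}\le\rho\le\eta$, and let $S$ be symmetric with $\|S\|\le\rho$. There is a randomized rule that reads at most $Cn^2\lambda^8$ fresh frames and chooses a bit for each, with the following guarantee. Let $\Phi$ be the composition of these layers and $c$ the product of their slopes. With probability at least $1-\zeta^2$, the point $\Phi(y)$ is parked and*

$$\Phi(y)=c\left(I+\tfrac12S+O(\eta\rho)\right)y,\qquad \Phi'(y)=c\left(I+S+O(\eta\rho)\right).\tag{6}$$

*On the same event, the orbit of $y$ stays in the unit ball, and for every initial segment of the layers the two bracketed matrices are $I+O(\rho)$.*

We call such a run of layers a *block with control $S$*. The proof is in Appendix A.

#### 4.1.2 Squaring at the dip

We store data as a tiny displacement from a reference orbit. Blocks move this displacement so that it enters a chosen layer at the critical point $z_*$. There the linear term vanishes and the data are squared. Unwanted terms of comparable or larger size land in other coordinates, and later blocks suppress them.

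**Proposition 3** *Let $B_i\in\mathbb R^{k\times k}$ and $a_i\in\mathbb R^k$ satisfy $\|B_i\|,|a_i|\le\zeta^{-1/2}$ for $1\le i\le K$. There are a depth $N\le CKn^2\lambda^{10}$ and scales $\tau_1,\tau_2,\tau_3$, depending only on $m,n,K,\zeta$, such that with probability at least $1-2K\zeta$ some string $s$ has the following property.*

*For every $|x|\le1$ there are vectors $w_0=(x,0),w_1,\dots,w_K\in\mathbb R^k$ such that $\mathcal N_s(x)$ consists of the first $m$ entries of $w_K$, and*

$$|w_i-(B_iw_{i-1}+a_i)^2|\le\zeta^2\quad(i<K),\qquad |w_K-(B_Kw_{K-1}+a_K)|\le\zeta^2.\tag{7}$$

*The $i$-th inequality is asserted provided that $w_0,\dots,w_{i-1}$ and all vectors squared up to step $i$ have norm at most $1$.*

The proof is in Appendix B.

### 4.2 APPROXIMATION ERRORS

Let $\mathcal F_{m,L}$ be the class of networks

$$F=T_L\circ\mathrm{ReLU}\circ T_{L-1}\circ\cdots\circ\mathrm{ReLU}\circ T_0,\qquad T_i(v)=A_iv+b_i,\tag{8}$$

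with $A_i\in\mathbb R^{m\times m}$, $\|A_i\|\le1$ and $|b_i|\le1$. The following is our main theorem.

**Theorem 1** *Let $m,L\ge1$, $0<\varepsilon,\delta\le1/2$ and $n\ge Cm\ln(2m)$. There are a depth*

$$N\le C\,n^2L\,\ln^{11}\frac{nL}{\varepsilon\delta}\tag{9}$$

*and scales $\tau_1,\tau_2,\tau_3$, depending only on $m,n,L,\varepsilon,\delta$, such that the following holds. For every $F\in\mathcal F_{m,L}$, with probability at least $1-\delta$ over the frozen weights, some $s\in\{-,+\}^N$ satisfies*

$$\sup_{|x|\le1}|\mathcal N_s(x)-F(x)|\le\varepsilon.$$

*The scales and their reciprocals are bounded by a polynomial in $nL/(\varepsilon\delta)$. Given $F$ and the weights, a randomized algorithm finds such an $s$ with overall probability at least $1-\delta$. It uses $\mathrm{poly}(N)$ real arithmetic operations and evaluations of fixed scalar functions.*

At the smallest permitted width, (9) is $m^2L$ times a polylogarithmic factor. Each weight of the target therefore costs only polylogarithmically many binary choices of activation. The proof is in Appendix C.

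**Corollary 1** *Let $G$ be a continuous real function on the unit ball of $\mathbb R^d$, and fix a width $n\ge Cd\ln(2d)$. For all $\varepsilon,\delta>0$ there are a depth and scales such that, with probability at least $1-\delta$, the first output of some $\mathcal N_s$ is uniformly within $\varepsilon$ of $G$.*

*Proof.* ReLU networks of width $d+1$ are dense in the continuous real functions on a compact subset of $\mathbb R^d$ (Hanin & Sellke, 2017). By homogeneity, and after padding with zeros, a positive multiple of such a network lies in some $\mathcal F_{d+1,L}$. Apply Theorem 1 with a correspondingly smaller error and rescale $\tau_3$. ∎

The next theorem shows that the depth cannot be reduced much, whatever the width, the initialization or the two activations.

**Theorem 2** *Let $m\ge4$ and $\varepsilon\le(mL)^{-C}$. Consider a random family of at most $2^N$ functions. Suppose that for each $F\in\mathcal F_{m,L}$, with probability at least $1/2$, some member is within $\varepsilon$ of $F$ on the unit ball. Then $N\ge C^{-1}m^2L\ln(1/\varepsilon)$.*

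The proof is in Appendix D.

## 5 CONCLUSIONS

Activation parameters shared by a whole layer can encode an entire network. One choice between two Logmoids per layer suffices, and the number of choices is within a polylogarithmic factor of the information-theoretic minimum.

This is a result about representation and about compiling a known target. It makes no claim about gradient descent or test accuracy. The frozen networks are very deep, and the forward pass is taken in exact arithmetic. The probability bound holds for each target separately, and the exponent $11$ has not been optimized. We leave open whether the input and output scales can be removed and whether the theorem holds for Gaussian weights.

## REFERENCES

Ryan Alweiss, Yang P. Liu, and Mehtaab Sawhney. Discrepancy minimization via a self-balancing walk. In *Symposium on Theory of Computing*, 2021.

Anonymous. LAU: A novel two-parameter learnable Logmoid activation unit. Manuscript under double-blind review, n.d.

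Christa Cuchiero, Martin Larsson, and Josef Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM Journal on Mathematics of Data Science*, 2020.

Jonathan Frankle, David J. Schwab, and Ari S. Morcos. Training BatchNorm and only BatchNorm: On the expressive power of random features in CNNs. In *International Conference on Learning Representations*, 2021.

Angeliki Giannou, Shashank Rajput, and Dimitris Papailiopoulos. The expressive power of tuning only the normalization layers. In *Conference on Learning Theory*, 2023.

Boris Hanin and Mark Sellke. Approximating continuous functions by ReLU nets of minimal width. *arXiv:1710.11278*, 2017.

Kaiming He, Xiangyu Zhang, Shaoqing Ren, and Jian Sun. Delving deep into rectifiers. In *International Conference on Computer Vision*, 2015.

Hsin-Yuan Huang, Richard Kueng, and John Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 2020.

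Ameya D. Jagtap, Kenji Kawaguchi, and George Em Karniadakis. Locally adaptive activation functions with slope recovery term for deep and physics-informed neural networks. *arXiv:1909.12228*, 2019.

Svante Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Patrick Kidger and Terry Lyons. Universal approximation with deep narrow networks. In *Conference on Learning Theory*, 2020.

Eran Malach, Gilad Yehudai, Shai Shalev-Shwartz, and Ohad Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. In *International Conference on Machine Learning*, 2020.

Alejandro Molina, Patrick Schramowski, and Kristian Kersting. Padé activation units. *arXiv:1907.06732*, 2019.

Edward Ott, Celso Grebogi, and James A. Yorke. Controlling chaos. *Physical Review Letters*, 1990.

Ankit Pensia, Shashank Rajput, Alliot Nagle, Harit Vishwakarma, and Dimitris Papailiopoulos. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. In *Advances in Neural Information Processing Systems*, 2020.

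Andrew M. Saxe, James L. McClelland, and Surya Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In *International Conference on Learning Representations*, 2014.

Kartik Sreenivasan, Shashank Rajput, Jy-yong Sohn, and Dimitris Papailiopoulos. Finding everything within random binary networks. *arXiv:2110.08996*, 2021.

Maosen Tang and Alex Townsend. Rational neural networks have expressivity advantages. *arXiv:2602.12390*, 2026.

Joel A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16:262–270, 2011.

Shijun Zhang, Jianfeng Lu, and Hongkai Zhao. Deep network approximation: Beyond ReLU to diverse activation functions. *Journal of Machine Learning Research*, 25, 2024.

## A PROOF OF PROPOSITION 2

We use two published inequalities.

* **Hypercontractivity** (Janson, 1997, Chapter 5). If $P$ is a polynomial of degree at most $3$ and $g$ is a standard Gaussian vector, then $\|P(g)\|_{L^p}\le p^{3/2}\|P(g)\|_{L^2}$ for $p\ge2$.
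* **Matrix Freedman inequality** (Tropp, 2011, Corollary 1.3). Let a martingale of $d_1\times d_2$ matrices start at $0$. Suppose that its increments have norm at most $R$, and that the conditional expectations of their squared norms sum to at most $V$. Then its norm ever reaches $t$ with probability at most $(d_1+d_2)\exp\big(-\frac{t^2/2}{V+Rt/3}\big)$.

### A.1 A BIAS WITH A PRESCRIBED MEAN EFFECT

Fix $q$ with $1/2\le|q|\le2$. Let $U$ be a Haar matrix with rows $v_1,\dots,v_n$, and put

$$M=U^\top\mathrm{diag}(Uq)\,U=\sum_i(v_i\cdot q)\,v_iv_i^\top.$$

The law of $U$ is invariant under changing the sign of any row, so $\mathbb EM=0$.

For symmetric $Z$, the Frobenius inner product is $\langle M,Z\rangle=\sum_iP(v_i)$, where $P(v)=(v\cdot q)(v^\top Zv)$. The same sign symmetry removes the cross terms from its second moment. Wick's formula and $\mathbb E|g|^6=n(n+2)(n+4)$ give, for $|q|=1$,

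$$\mathbb E\langle M,Z\rangle^2=\frac{2\|Z\|_F^2+(\operatorname{tr}Z+2q^\top Zq)^2+8|Zq|^2-4(q^\top Zq)^2}{(n+2)(n+4)}\ge\frac{2\|Z\|_F^2}{(n+2)(n+4)}.\tag{10}$$

For general $q$ the moment is multiplied by $|q|^2$. Hence the operator $\mathcal C(Z)=\mathbb E[\langle M,Z\rangle M]$ on symmetric matrices has an inverse of norm $O(n^2)$.

Define $\psi=\langle M,\mathcal C^{-1}S\rangle/\rho$. Since $\|S\|_F^2\le n\rho^2$,

$$\mathbb E[\psi M]=S/\rho,\qquad \mathbb E\psi^2=\langle S,\mathcal C^{-1}S\rangle/\rho^2=O(n^3).$$

Hypercontractivity also holds for a homogeneous cubic on the sphere. Indeed, $|g|$ is independent of $g/|g|$, and the $L^p$ norm of $|g|^3$ is at least its $L^2$ norm. Take $Z=\mathcal C^{-1}S/\rho$ in the definition of $P$. Khintchine's inequality for the row signs, followed by Minkowski's inequality, gives

$$\|\psi\|_{L^p}\le\sqrt{pn}\,\|P(v_1)\|_{L^p}\le p^2\|\psi\|_{L^2}.$$

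Take $p=4\lambda$, and choose $\mu\asymp n^{-3/2}\lambda^{-2}$ so that $\|\mu\psi\|_{L^p}\le\exp(-1)$ for all permitted $q$ and $S$. Let $\varphi$ be $\mu\psi$ clipped to $[-1,1]$. Then $\mathbb E|\varphi-\mu\psi|\le\mathbb E|\mu\psi|^p\le\zeta^4$. Since $\|M\|\le2$ and $\zeta^4\le\mu\eta$,

$$\mathbb E[\varphi M]=\mu\,(S/\rho+O(\eta)).\tag{11}$$

### A.2 THE RULE

Set

$$T=\left\lceil\frac{\lambda^2}{n\mu^2\eta^2}\right\rceil\le Cn^2\lambda^8,\qquad r=\frac{\rho}{\Delta\mu T}.$$

By (5), these numbers satisfy

$$r\ge\zeta^{11},\qquad r=O(\eta\rho/\lambda),\qquad Tr^2\lambda/n=O(\eta^2\rho^2/\lambda).\tag{12}$$

Write the point after $j$ layers as $\gamma_jq_j$, where $\gamma_0=|y|$ and each layer multiplies $\gamma_j$ by its slope. The next bit is chosen as follows.

* If $\gamma_j<r$, choose $+$.
* If $\gamma_j>4r$, choose $-$.
* Otherwise make a *control step*. Compute $\varphi$ from $q_j$ and the next frame, and choose $-$ with probability $\frac12(1+r\varphi/\gamma_j)$.

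After $T$ control steps, choose $-$ until the point has norm at most $\zeta^{12}$.

At most five other steps separate two consecutive control steps. The initial rise and the final fall take $O(\lambda)$ layers. The rule therefore uses $O(T)$ layers, and $\gamma_j=O(r)$ throughout.

### A.3 THE ERROR

Let $Q_j$ be the Jacobian at $y$ of the first $j$ layers, divided by the product of their slopes. Stop the process if $\|Q_j-I\|>2\rho$ or $|q_j-q_0|>2\rho$.

Before stopping, Proposition 1 gives $Q_{j+1}=(I+D_j)Q_j$ and $q_{j+1}=(I+F_j)q_j$, where

$$D_j=2\kappa\gamma_jM+O(r^2\|Uq_j\|_\infty^2),\qquad F_j=\kappa\gamma_jM+O(r^2\|Uq_j\|_\infty^2).$$

Here $U$ is the next frame, $M$ is formed from $U$ and $q_j$, and $\kappa\in\{\kappa_-,\kappa_+\}$ belongs to the chosen bit.

Let $\mathbb E_j$ denote expectation given the first $j$ layers. The spherical cap bound

$$\mathbb P(\|Uq\|_\infty>t|q|)\le2n\exp(-nt^2/2)\tag{13}$$

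gives $\mathbb E_j\|Uq_j\|_\infty^2=O(\lambda/n)$. Since $\|M\|=\|Uq_j\|_\infty$, both $D_j$ and $F_j$ have norm $O(r)$ and conditional mean squared norm $O(r^2\lambda/n)$.

At a control step, the mean of $\kappa$ given $U$ is $\frac12(\kappa_-+\kappa_+)+\frac12\Delta r\varphi/\gamma_j$. By $\mathbb EM=0$ and (11),

$$\mathbb E_jD_j=\frac{S+O(\eta\rho)}T+O(r^2\lambda/n),\qquad \mathbb E_jF_j=\frac{S+O(\eta\rho)}{2T}+O(r^2\lambda/n).$$

At every other step the bit does not depend on $U$, and both means are $O(r^2\lambda/n)$.

Apply the Freedman inequality to the stopped martingales

$$\sum_j(D_j-\mathbb E_jD_j)Q_j\qquad\text{and}\qquad\sum_j(F_j-\mathbb E_jF_j)q_j.$$

By (12), we may take $R=O(\eta\rho/\lambda)$ and $V=O(\eta^2\rho^2/\lambda)$. Thus both martingales remain $O(\eta\rho)$ with probability at least $1-\zeta^2$.

Let $t_j$ count the control steps among the first $j$ layers. On this event, up to and including the stopping time,

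$$Q_j=I+\frac{t_j}TS+O(\rho^2+\eta\rho),\qquad q_j=q_0+\frac{t_j}{2T}Sq_0+O(\rho^2+\eta\rho).$$

Since $\rho\le\eta$ and $\eta$ is small, the process is never stopped. This proves (6) and the claims about initial segments. Each layer of the final fall multiplies the norm by more than $1/3$, so the endpoint is parked. ∎

## B PROOF OF PROPOSITION 3

### B.1 ENCODING AND LAYOUT

Let $E_1,E_2,E_3\in\mathbb R^{n\times k}$ be the inclusions of the first three groups of $k$ coordinates. Let $\mathbf 1\in\mathbb R^k$ be the all-ones vector, and put

$$u=-\mathbf 1/\sqrt k,\qquad z=z_*(E_1+E_2)\mathbf 1,\qquad o=f_-(z).$$

A hidden state $h$ *encodes* $w\in\mathbb R^k$ if

$$h=o+\kappa_*\zeta^{10}E_1w+\xi,\qquad E_1^\top\xi=0,\quad|\xi|\le\zeta^7.\tag{14}$$

We call $\xi$ the *residue*. It may be much larger than the data term.

Each pair $(B,a)=(B_i,a_i)$ receives one *stage*. A stage consists of a control zone of $Cn^2\lambda^{10}$ layers, followed by $\lceil2\lambda\rceil$ *windows*. Each window has $2\ell_0+1$ layers, where $\ell_0=O(\lambda)$ is the least integer with $c_+^{\ell_0}\ge\sqrt k\,\zeta^{-12}$. The first and last stages need small changes, given in B.4.

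**Good windows.** Let $U_*$ be the frame of the middle layer of a window. We define two orbits in the window.

* The *descent* starts at $U_*^\top o$, just after the middle layer. It runs forward with $f_-$ until its norm is at most $\zeta^{12}$.
* The *ascent* ends at $U_*^\top(z+\zeta^5E_1a)$, just before the middle layer. It is computed backward through the $\ell_0$ earlier layers, using the local inverse of $f_+$ at $0$.

The window is *good* if, at step $j=0,1,\dots$ of each computation, the current point $y$ and the next frame $U$ satisfy $\|Uy\|_\infty\le\eta_0(0.95)^j$.

For $|t|\le\eta_0$ we have $|f_+^{-1}(t)|\le0.9|t|$ and $|t|/3\le|f_-(t)|\le|t|/2$. If the earlier steps succeeded, then $|y|=O(\sqrt k\,0.9^j)$. Moreover, $y$ is independent of $U$. By (13), step $j$ fails with probability at most

$$2n\exp\left(-C^{-1}(n/k)(0.95/0.9)^{2j}\right).$$

Taking the constant in (5) large enough makes each window good with probability at least $1/2$. Distinct windows are independent, so a stage has no good window with probability at most $\zeta$.

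We use the first good window of each stage. Its descent ends at a parked point inside the window. At step $j$ of either orbit, both the action of the layer on the point and its Jacobian have the form $c_\pm(I+O(\eta_0\,0.95^j))$. Any product of consecutive such matrices is a product of slopes times $I+O(\eta_0)$.

**Idling.** Layers outside the blocks and the chosen orbits *idle*. They choose $+$ if the reference point defined below has norm less than $\zeta^{12}$, and $-$ otherwise. This keeps it parked for arbitrary frames. At most $\zeta^{-1/2}$ layers separate consecutive chosen middle layers. So, apart from slopes, the total effect of idling between them on the point and on the Jacobian is $I+O(\zeta^{11})$.

We now condition on all window frames and on $U_{N+1}$. The frames in the control zones remain independent Haar matrices, so Proposition 2 applies to successive blocks.

### B.2 CHOOSING THE BITS

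Consider the layers between two consecutive chosen middle layers, whose frames are $U_\circ$ and $U_*$. We track three objects that do not depend on the input:

* the reference orbit $y$, started at $U_\circ^\top o$;
* the matrix $\mathcal X$, started at $\kappa_*\zeta^{10}U_\circ^\top E_1$;
* the subspace $\mathcal J$, started at $U_\circ^\top\ker E_1^\top$.

The last two are propagated by the Jacobians along the reference orbit. To first order, $\mathcal X$ carries the data and $\mathcal J$ contains the residue. Let $P$ be the orthogonal projection onto $\mathcal J^\perp$.

Write $y=\gamma p$ and $\mathcal X=\gamma\chi X$, where each layer multiplies $\gamma$ by its slope. Initially

$$\gamma=|f_-(z_*)|\sqrt k,\qquad \chi=\kappa_*\zeta^{10}/\gamma,\qquad p=U_\circ^\top(E_1+E_2)u,\qquad X=X^0:=U_\circ^\top E_1.$$

A block acts by

$$p\mapsto\left(I+\tfrac12S+O(\eta\rho)\right)p,\qquad X\mapsto(I+S+O(\eta\rho))X.\tag{15}$$

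The descent and the idling after it change $p$, $X$ and $P$ by $O(\eta_0)$. On entering the control zone, we therefore have $PX=X^0+O(\eta_0)$ and $Pp=X^0u+O(\eta_0)$.

**Step 1: amplify the data relative to the residue.** Run $\nu$ blocks with $\rho=\eta$ and $S=\eta P$, always using the current $P$. Here $\nu$ is the least integer with

$$\chi\left(\frac{1+\eta}{1+\eta/2}\right)^\nu\ge\frac{\zeta^4}{\sqrt k}.$$

The power on the left is $\asymp\zeta^{-6}$. Hence $\nu=O(\lambda/\eta)$ and $\nu\eta^2=O(\eta_0)$. Since $(1+\eta/2)^2\ge1+\eta$, we also have $(1+\eta)^{-\nu}=O(\zeta^{12})$.

Apart from its slopes, a block acts on $\mathcal J$ as $I+O(\eta^2)$. So it changes $P$ by $O(\eta^2)$, and all $\nu$ blocks together stretch vectors of $\mathcal J$ by a factor $O(1)$.

After $i$ blocks, put $\tilde X=X/(1+\eta)^i$. One block multiplies $\tilde X$ by

$$P+\frac{I-P}{1+\eta}+O(\eta^2).$$

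Thus $\tilde X$ stays bounded. In one block, $P\tilde X$ changes by $O(\eta^2)$, and $(I-P)\tilde X$ is divided by $1+\eta$ up to an error $O(\eta^2)$. These errors include the change in $P$. The same argument applies to $\tilde p=p/(1+\eta/2)^i$.

It follows that $\|\tilde X\|\asymp|\tilde p|\asymp1$ throughout, and that at the end

$$\tilde p=X^0u+O(\eta_0),\qquad \tilde X=X^0+O(\eta_0).$$

Rename $\tilde p,\tilde X$ as $p,X$, absorbing the factors into $\gamma$ and $\chi$. Now $\gamma\asymp\zeta^{12}$ and $\chi\asymp\zeta^4/\sqrt k$.

**Step 2: fix the final scale.** The number of layers left before the chosen ascent is known. The possible values of $\gamma$ at its start therefore lie in a known geometric progression with ratio $c_+/c_-$. Choose the term $\gamma^\star$ of this progression for which

$$\Gamma:=c_+^{\ell_0}\gamma^\star\qquad\text{satisfies}\qquad \theta:=|z_*|\sqrt k/\Gamma\in[1,c_+/c_-).$$

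Then $\gamma^\star\asymp\zeta^{12}$ and $\Gamma\chi\asymp\zeta^4$. Step 5 will attain $\gamma^\star$ exactly.

Write the starting point of the ascent as $\gamma^\star p^\star$. Let $G$ be $U_*$ times the Jacobian of the ascent, divided by $c_+^{\ell_0}$. Put

$$p^1=\theta\,U_*^\top(E_1+E_2)u,\qquad X^1=4\theta^2\,U_*^\top E_2.$$

Since the window is good, $p^\star=p^1+O(\eta_0)$ and $G=U_*+O(\eta_0)$.

**Step 3: move close to $(p^1,X^1)$.** The ideal form of (15) is the system

$$\dot p=\tfrac12S(t)p,\qquad \dot X=S(t)X,$$

with $S(t)$ symmetric. We steer it from $(X^0u,X^0)$ to $(p^1,X^1)$ in three moves.

(a) Let $g_1=X^0u$, and let $g_2$ be a unit vector orthogonal to the columns of $X^0$. Rotate them by $\dot g_1=g_2$, $\dot g_2=-g_1$, and take $S=g_1g_2^\top+g_2g_1^\top$. Then $X$ keeps orthonormal columns, with $Xu=g_1$ and $X^\top g_2=0$. Writing $p=p_1g_1+p_2g_2$ gives $\dot p_1=\frac32p_2$ and $\dot p_2=-\frac12p_1$. Therefore

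$$p_1=\cos\frac{\sqrt3\,t}2,\qquad p_2=-\frac1{\sqrt3}\sin\frac{\sqrt3\,t}2.$$

Stop when $p_1=\frac12$ and $p_2=-\frac12$. The matrix $Y=[p,X]$ now has Gram matrix $\begin{pmatrix}1/2&u^\top/2\\u/2&I\end{pmatrix}$, whose inverse is bounded. This is also the Gram matrix of $U_*^\top[\frac12(E_1+E_2)u,\;E_2]$.

(b) Suppose that $Y_0$ and $Y_1$ both have this Gram matrix and that $Y_0^\top Y_1=0$. The path $Y=Y_0\cos t+Y_1\sin t$, $0\le t\le\pi/2$, satisfies $Y^\top\dot Y=0$. Put $Z=[2\dot p,\dot X]$, so that $Y^\top Z=0$. Then

$$S=Z(Y^\top Y)^{-1}Y^\top+Y(Y^\top Y)^{-1}Z^\top$$

is symmetric and satisfies $SY=Z$. So the path solves the system. Since $n\ge3(k+1)$, there is an intermediate matrix with the same Gram matrix whose columns are orthogonal to both our current $Y$ and $U_*^\top[\frac12(E_1+E_2)u,\;E_2]$. Two such paths take us to the latter.

(c) Use $S=I$ for time $2\ln(2\theta)$. This multiplies $p$ by $2\theta$ and $X$ by $4\theta^2$.

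The total time, the norm of $S(t)$ and its Lipschitz constant on each piece are $O(1)$. Discretize this fixed control into $O(1/\eta)$ time steps, and run one block with $\rho=\eta$ for each. Each block adds an error $O(\eta^2)$. The system is linear, so the discrete Gronwall inequality gives

$$(p,X)=(p^1,X^1)+O(\eta_0).$$

**Step 4: correct to high precision.** Put $\Pi=I-E_2E_2^\top$ and $B'=\zeta^5B/(\Gamma\chi)=O(\zeta^{1/2})$. Define the errors

$$v=p^\star-p,\qquad R=E_1B'-\Pi GX,\qquad \varrho=|v|+\|R\|.$$

At this point $\varrho=O(\eta_0)$. We leave the second group of rows of $GX$ free. This is what allows symmetric controls to correct an arbitrary error.

We claim that some symmetric $S=O(\varrho)$ satisfies

$$Sp^1=2v,\qquad \Pi U_*SX^1=R.\tag{16}$$

After conjugating $S$ by $U_*$, we may assume $U_*=I$. Since $E_2^\top R=0$, the matrix $S_1=(RE_2^\top+E_2R^\top)/(4\theta^2)$ satisfies the second equation. That equation is preserved when we add a symmetric matrix that is block diagonal with respect to the range of $E_2$ and its orthogonal complement.

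The vector $p^1$ has a component of length $\theta$ in each of these two spaces. For a unit vector $g$ and any vector $g'$, the symmetric matrix $g'g^\top+gg'^\top-(g\cdot g')gg^\top$ maps $g$ to $g'$ and has norm at most $3|g'|$. Applying this in each space gives a block diagonal $S_2=O(\varrho)$ with $S_2p^1=2v-S_1p^1$. Then $S=S_1+S_2$ satisfies (16).

Run a block with control $\eta S$ and $\rho\asymp\eta\varrho$. As long as $(p,X)$ is within $O(\eta_0)$ of $(p^1,X^1)$, equations (15) and (16) show that the new errors are

$$(1-\eta)(v,R)+O(\eta_0\eta\varrho).$$

For small $\eta_0$, the block multiplies $\varrho$ by at most $1-\eta/2$. It moves $(p,X)$ by $O(\eta\varrho)$. When we repeat it, these movements sum to a constant multiple of the initial $\varrho$, so the closeness condition persists.

Repeat until $\varrho\le\zeta^9$. This takes $O(\lambda/\eta)$ blocks, each with $\zeta^{10}\le\rho\le\eta$.

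**Step 5: ascend.** Idle until a large constant number $j_0$ of layers remain before the ascent. At that time $\gamma\asymp\zeta^{12}\asymp\gamma^\star$. These $j_0$ layers can produce every term of the progression between $\gamma c_-^{j_0}$ and $\gamma c_+^{j_0}$. We use them to make $\gamma=\gamma^\star$. Afterwards we still have $\varrho=O(\zeta^9)$.

Choose $+$ throughout the ascent. As a map of $p$, a layer at scale $\gamma$ has second derivative $O(\gamma)$, and the scales in the ascent sum to $O(\sqrt k)$. Starting at $p$ instead of $p^\star$ therefore changes the later normalized points by $O(\zeta^9)$ and the normalized Jacobians by $O(\sqrt k\,\zeta^9)$. Just before the middle layer we obtain

$$U_*y=z+\zeta^5E_1a+O(\zeta^8),\qquad U_*\mathcal X=\zeta^5E_1B+E_2H+O(\zeta^8),\tag{17}$$

for some $k\times k$ matrix $H=O(\zeta^4)$. Choose $-$ at the middle layer.

The stage has used at most $C\lambda^2$ blocks, which fit in its control zone. It fails with probability at most $\zeta+C\lambda^2\zeta^2\le2\zeta$.

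### B.3 THE ACTUAL SIGNAL

Suppose that the state after the previous middle layer encodes $w$ with residue $\xi$, and that $|w|\le1$. Count layers from there. Let $\mathsf D_{j,l}$ be the Jacobian along the reference orbit from time $j$ to time $l$, and put $\omega_j=\|\mathcal X_j\|$. Then

$$\|\mathsf D_{j,l}\|=O(\omega_l/\omega_j),\qquad \omega_{j+1}\asymp\omega_j,\qquad \omega_j=O(\zeta^4).\tag{18}$$

To verify this, divide by the slopes. Outside Step 1, all partial Jacobians are bounded and $\|X\|\asymp1$, because the values of $\rho$ in Steps 3 and 4 sum to $O(1)$. Within Step 1, any $i$ consecutive blocks have norm $O((1+\eta)^i)$, which matches the growth of $X$. Finally, $\omega_j/|y_j|=O(\zeta^4/\sqrt k)$ and $|y_j|=O(\sqrt k)$.

Let $\pi_j$ be the product of the first $j$ slopes. By Step 1, the propagated residue $\xi_j=\mathsf D_{0,j}U_\circ^\top\xi$ is $O(\pi_j\zeta^7)$. Apart from slopes, neither $y$ nor $\mathcal X$ ever shrinks by more than a constant factor. Hence

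$$\pi_j=O(|y_j|/|y_0|)=O(1),\qquad \pi_j=O(\omega_j/\omega_0)=O(\zeta^{-10}\omega_j).$$

Multiplying these bounds gives $|\xi_j|^2=O(\zeta^4\omega_j)$. At the final time, Step 1 gives the stronger bound $\pi_j=O((1+\eta)^{-\nu}\omega_j/\omega_0)=O(\zeta^6)$. So the final $\xi_j$ is $O(\zeta^{13})$.

Write the actual state, in the coordinates of (4), as

$$y_j+\mathcal X_jw+\xi_j+d_j,\qquad d_0=0.$$

Since $f_\pm''$ is bounded, the linearization error of one layer is at most a constant times the squared displacement. By (18),

$$\frac{|d_l|}{\omega_l}=O\left(\sum_{j<l}\frac{\omega_j^2+|\xi_j|^2+|d_j|^2}{\omega_j}\right)=O\left(\zeta^4\sum_{j<l}\Big(1+\frac{|d_j|^2}{\omega_j^2}\Big)\right).$$

There are at most $\zeta^{-1/2}$ terms. Induction on $l$ gives $|d_l|=O(\zeta^{7/2}\omega_l)=O(\zeta^{15/2})$.

Together with (17), this shows that the actual pre-activation at the middle layer is

$$z+\zeta^5E_1(Bw+a)+E_2Hw+O(\zeta^{15/2}).\tag{19}$$

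Assume $|Bw+a|\le1$, and apply $f_-$ using Proposition 1(4). The first group of coordinates becomes

$$f_-(z_*)\mathbf 1+\kappa_*\zeta^{10}\left((Bw+a)^2+O(\zeta^{5/2})\right).$$

The second group also lies near the critical point, so it becomes $f_-(z_*)\mathbf 1+O(\zeta^8)$. The remaining coordinates have total norm $O(\zeta^{15/2})$. The new state therefore satisfies (14), and it encodes a vector within $\zeta^2$ of $(Bw+a)^2$.

The bits depend on neither $w$ nor $\xi$. This conclusion thus holds for all permitted inputs at once.

### B.4 THE FIRST AND LAST STAGES

For the first stage, take $U_\circ=I$ and replace the descent by exact multiplication by $\zeta^{12}/|o|$. This amounts to using the input

$$h_0=\frac{\zeta^{12}}{|o|}\left(o+\kappa_*\zeta^{10}E_1w_0\right),$$

which has the form (3).

The last stage has no windows. Take $U_*=U_{N+1}$, and replace the ascent by exact multiplication by $c_+^{\ell_0}$. In Steps 2–5, also replace $E_1+E_2$ by $E_3+E_2$, including in the definition of $z$. The Gram matrix in Step 3 and the two component lengths in Step 4 are unchanged. So (19) holds, now with $E_1^\top z=0$.

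Set $\tau_3=c_+^{\ell_0}\zeta^{-5}$. The first $k$ coordinates of $\tau_3W_{N+1}h_N$ are then $B_Kw_{K-1}+a_K+O(\zeta^{5/2})$. A union bound over the $K$ stages completes the proof. ∎

## C PROOF OF THEOREM 1

We first compute ReLU by repeated squaring. For $|t|\le1$, consider the Newton–Schulz iteration

$$r_0=t,\qquad r_{j+1}=r_j(3-r_j^2)/2.$$

It is odd in $t$. For $t\ge0$ the iterates increase within $[0,1]$. If $r_j\le1/2$, then $r_{j+1}\ge\frac{11}8r_j$. If $r_j\ge1/2$, then

$$1-r_{j+1}=(1-r_j)^2(2+r_j)/2\le\tfrac34(1-r_j).$$

Treating $|t|\le\varepsilon'$ and $|t|>\varepsilon'$ separately, we find that for some $J=O(\ln(1/\varepsilon'))$,

$$\left|t(1+r_J)/2-\mathrm{ReLU}(t)\right|=|t|(1-|r_J|)/2\le\varepsilon'.\tag{20}$$

One iteration takes two rounds,

$$(t,r)\mapsto(t,r,r^2)\mapsto\left(t,\;r(3-r^2)/2\right),$$

and one last round forms $t(1+r_J)/2$. Each round consists of at most three products of affine expressions, where copying counts as multiplication by $1$. Since $ab=((a+b)^2-(a-b)^2)/4$, six squares per neuron suffice. This is the reason for $k=6m$.

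On the unit ball, all pre-activations of $F$ have norm at most $L+2$. Put $R=L+3$, write $\mathrm{ReLU}(t)=R\,\mathrm{ReLU}(t/R)$, and use (20) with $\varepsilon'=\varepsilon/(4mLR)$. Merge each $T_i$ into the adjacent affine map. This gives a computation of the form (7), with

$$K=O\big(L\ln(mL/\varepsilon)\big).$$

Every number being squared is bounded by an absolute constant. Divide each vector by $C\sqrt k$ before squaring it, and undo the scaling in the next affine map. All vectors being squared, and their squares, then have norm at most $1/2$. The norms of $B_i$ and $a_i$ are bounded by a polynomial in $m$ and $L$.

Before this rescaling, each round in the computation of one ReLU has a bounded Lipschitz constant near the exact values. The errors in (7) therefore change the result of one ReLU layer by at most $RkC^{J}\zeta^2$.

Take $\zeta=(\varepsilon\delta/(nL))^{C'}$ with a sufficiently large absolute constant $C'$. Then the last error is at most $\varepsilon/(4L)$, the norm conditions of Proposition 3 and the assumptions (5) hold, and $2K\zeta\le\delta$.

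Each simulated ReLU layer adds an error of at most $\varepsilon/(2L)$. The exact layers are $1$-Lipschitz, so by induction the accumulated error is at most $\varepsilon/2$. In particular, all simulated pre-activations stay in $[-R,R]$, as the argument requires. The last affine map adds at most $\zeta^2$, so the total error is at most $\varepsilon$.

The depth is at most $CKn^2\lambda^{10}$, which gives (9). The scales in B.4 and their reciprocals are bounded by fixed powers of $1/\zeta$.

The construction succeeds with probability at least $1-\delta$ over the weights and the coin flips together. In particular, a suitable string exists with at least this probability over the weights.

To carry out the construction, one tests the windows, propagates one orbit and its Jacobian, and performs linear algebra in dimension at most $n^2$. The operator $\mathcal C$ is given explicitly by (10). This takes $\mathrm{poly}(N)$ operations. ∎

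## D PROOF OF THEOREM 2

Put $r=\lfloor m/2\rfloor$ and $K=(m-r-1)L$. For an array with entries $0\le\omega_{ji}\le1/(4K+4)$, where $1\le j\le K$ and $2\le i\le r$, define

$$G_\omega(x)=\sum_{j=1}^K\mathrm{ReLU}\left(x_1-\frac j{2K+2}+\sum_{i=2}^r\omega_{ji}x_i\right).$$

Consider nonnegative inputs supported on the first $r$ coordinates, and put $\iota=1/(2mL)$. On these inputs, a network of width $m$ and depth $L$ computes $\iota^2G_\omega$ as follows. In each layer, $r$ neurons copy the input. Another $m-r-1$ neurons compute new summands, multiplied by $\iota$. The last neuron keeps a running total and adds $\iota$ times the previous layer's summands. The output map adds the final summands in the same way.

Each weight matrix is a coordinate projection plus a matrix of norm at most $1/L$, and each bias has norm at most $1$. Divide every matrix by $1+1/L$ and rescale the biases accordingly. By homogeneity, some member of $\mathcal F_{m,L}$ has one output equal to $\theta\iota^2G_\omega$ on these inputs, where $\theta=(1+1/L)^{-L-1}\ge1/4$.

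Evaluate $G_\omega$ at the point of the unit ball with $x_1=(j+\frac12)/(2K+2)$, $x_i=\frac12$ and all other coordinates zero. Exactly the first $j$ summands are active there. The value is $\frac12\sum_{j'\le j}\omega_{j'i}$ plus a constant independent of $\omega$. Hence, if two arrays differ by at least $t$ in some entry, their networks differ by at least $\iota^2t/16$ at one of these points.

Restrict the entries to a grid of spacing $48\varepsilon/\iota^2$. The resulting networks are pairwise at least $3\varepsilon$ apart. Since $\varepsilon\le(mL)^{-C}$, each entry has at least $\varepsilon^{-1/2}$ possible values. This gives at least $\varepsilon^{-K(r-1)/2}$ networks.

One function can be within $\varepsilon$ of at most one of them. By hypothesis, the random family approximates at least half of them in expectation. Therefore

$$2^N\ge\tfrac12\,\varepsilon^{-K(r-1)/2}.$$

Since $K(r-1)\asymp m^2L$ for $m\ge4$, the theorem follows. ∎
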